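# A Short Proof of the Convergence Theorem for Incremental Least-Squares Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Incremental least-squares temporal difference learning (iLSTD) converges because of a theorem of Zinkevich on the iteration $y_{t+1}=y_t+\beta_tR_t(C_ty_t+d_t)$. Here $C_t$ and $d_t$ converge almost surely, the limit of $C_t$ is negative definite, and $R_t$ is bounded with conditional mean $I$. The step sizes are nonnegative, have infinite sum, and are $O(t^{-\mu})$ for some $\mu>0$. We prove the full theorem from a single one-step estimate, Ville's inequality and the Borel–Cantelli lemma. The same argument allows step sizes that are only $O(1/\ln t)$, and an example shows that this order cannot be increased.

## 1 Introduction

This paper gives a short proof of the main theorem of Zinkevich [13, Theorem 2], on which the analysis of iLSTD in [4] rests. The only earlier proof of the full statement that we know is the original one. Following [2], it groups rounds into blocks, splits the motion in a block into five sums, bounds the drift inside the block, applies Azuma's inequality entry by entry, and balances three small parameters.

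We work instead with the factor by which the error changes in one round. Either the errors in the coefficients are small relative to the error in the iterate, and high powers of that factor have mean at most one, or the iterate is already close to the solution. This needs no blocks of prescribed length, no stopping of the coefficients, and no preliminary proof that the iterates are bounded.

The closest recent results do not cover the theorem as they are stated. Liu, Xie and Zhang [8] give a short supermartingale argument that tolerates non-summable perturbations. It needs square-summable steps, which are guaranteed here only for $\mu>1/2$. Lauand and Meyn [7] treat steps proportional to $t^{-\mu}$, $0<\mu<1$, through high moments of the iterates. Nguyen, Nguyen, Nguyen and Maguluri [10] treat nonincreasing steps with a summable $p$th power, through a projected auxiliary process and a bootstrap. These last two papers allow nonlinear updates and more general noise, but assume a fixed mean field. Here the mean update is random and converges at no specified rate, and the steps need not be monotone.

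The ingredients of our proof are classical. Going back to the last time the error was small is the device behind Derman and Sacks's proof of Dvoretzky's theorem [3]. Theorem 1 below is the exponential drift calculation of Hajek [5], applied to the logarithm of the error. Exponential bounds and Borel–Cantelli are the usual way to handle steps of size $o(1/\ln t)$ in the ODE method [1, 6]. Our contribution is to combine these ideas with a scale-free division of the rounds, so that one estimate yields both stability and convergence.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and for its operator norm. A matrix $C$, not necessarily symmetric, is *negative definite* if $x\cdot Cx<0$ for all $x\ne0$. Such a matrix is invertible, and by compactness $x\cdot Cx$ is bounded away from zero on the unit sphere. We use $1+a\le e^a$ for all real $a$, and $e^a\le1+a+a^2$ for $|a|\le1$.

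Ville's inequality [12] says that if $(N_t)_{t\ge s}$ is a nonnegative supermartingale with $N_s=1$, then for every $a>0$,

$$\Pr[N_t\ge a\text{ for some }t\ge s]\le 1/a. \tag{1}$$

Indeed, if $\tau$ is the first time that $N_t\ge a$, then $a\Pr[\tau\le t]\le\mathbf E[N_{\min(t,\tau)}]\le1$ for every $t$.

## 3 Theoretical Results

The process of [13] is

$$y_{t+1}=y_t+\beta_tR_t(C_ty_t+d_t),\qquad t\ge1, \tag{2}$$

with $y_t,d_t\in\mathbf R^n$ and $R_t,C_t\in\mathbf R^{n\times n}$. Let $F_t$ be the history just before $R_t$ is drawn. Thus $y_t,C_t,d_t,\beta_t$ are $F_t$-measurable and $R_t$ is $F_{t+1}$-measurable. The step sizes $\beta_t$ are nonnegative. This is used tacitly in [13], and it is necessary (see the final remark).

**Assumption 1** *There are deterministic $C^*$, $d^*$, $M$, $v$ and $\mu>0$ for which, almost surely:*

1. *$x\cdot C^*x<0$ for all $x\neq0$,*
2. *$C_t\to C^*$,*
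3. *$d_t\to d^*$,*
4. *$\mathbf E[R_t|F_t]=I$ and $\|R_t\|\le M$ for all $t$,*
5. *$\sum_t\beta_t=\infty$,*
6. *$\beta_t<vt^{-\mu}$ for all $t$.*

Since $\ln t\le t^\mu/\mu$, item 6 gives a constant $B>0$ such that

$$\beta_t\ln t\le B\quad\text{for all }t. \tag{3}$$

We use item 6 only through (3).

Put $y^*=-(C^*)^{-1}d^*$. The error $x_t=y_t-y^*$ and the mean direction $u_t=C_ty_t+d_t$ satisfy

$$x_{t+1}=x_t+\beta_tR_tu_t,\qquad u_t-C^*x_t=(C_t-C^*)x_t+(C_ty^*+d_t). \tag{4}$$

Fix $\delta>0$ such that $x\cdot C^*x\le-3\delta\|x\|^2$ for all $x$. Call round $t$ *good* if

$$\|u_t-C^*x_t\|<\delta\|x_t\|, \tag{5}$$

and *bad* otherwise. Whether round $t$ is good is determined by $F_t$, and $x_t\ne0$ on a good round. Finally, let $K=M(\|C^*\|+\delta)$ and $c=\delta/(5K^2)$. Item 4 forces $M\ge1$, so $K\ge\delta$.

We first show that a good round contracts high powers of the error in expectation.

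**Theorem 1** *Assume items 1 and 4, and let $p\ge1$. If round $t$ is good and $p\beta_t\le c$, then*

$$\mathbf E\left[\left(\frac{\|x_{t+1}\|}{\|x_t\|}\right)^p\,\middle|\,F_t\right]\le e^{-p\delta\beta_t}. \tag{6}$$

**Proof:** By (5), $x_t\cdot u_t\le-2\delta\|x_t\|^2$ and $\|R_tu_t\|\le K\|x_t\|$. Expanding the square gives $\|x_{t+1}\|^2=(1+2z)\|x_t\|^2$, where

$$z=\frac{\beta_t\,x_t\cdot R_tu_t+\tfrac12\beta_t^2\|R_tu_t\|^2}{\|x_t\|^2}.$$

Since $\mathbf E[R_t|F_t]=I$, we have $\mathbf E[z|F_t]\le-2\delta\beta_t+K^2\beta_t^2$. Since $K\beta_t\le pK\beta_t\le1/5$, we have $|z|\le2K\beta_t$ and $|pz|\le1$. Hence

$$(1+2z)^{p/2}\le e^{pz}\le1+pz+4K^2(p\beta_t)^2.$$

Taking conditional expectations, the left side of (6) is at most

$$1-2p\delta\beta_t+5K^2(p\beta_t)^2\le1-p\delta\beta_t\le e^{-p\delta\beta_t}.\qquad\blacksquare$$

As the steps shrink, $p$ may grow. This prevents late runs of good rounds from magnifying the error by more than a fixed factor.

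**Theorem 2** *(Theorem 2 of [13]) Under Assumption 1, $y_t\to-(C^*)^{-1}d^*$ almost surely. In particular, for each $\Delta>0$ there is a $T$ such that*

$$\Pr\big[\|y_t+(C^*)^{-1}d^*\|\le\Delta\text{ for all }t>T\big]\ge1-\Delta. \tag{7}$$

*The same holds with item 6 weakened to (3).*

**Proof:** Let $G_t=e^{\delta\beta_t}\|x_{t+1}\|/\|x_t\|$ on good rounds and $G_t=1$ on bad rounds. Fix $s$ large enough that $p=(c/B)\ln s\ge1$. For every $t\ge s$, (3) gives $p\beta_t\le c$, so $\mathbf E[G_t^p|F_t]\le1$ by Theorem 1. Thus $N_t=(G_s\cdots G_{t-1})^p$ is a nonnegative supermartingale with $N_s=1$. The constant $L=e^{2B/c}$ does not depend on $s$ and satisfies $L^p=s^2$, so by (1),

$$\Pr[G_s\cdots G_{t-1}\ge L\text{ for some }t\ge s]\le s^{-2}.$$

By Borel–Cantelli, almost surely this event occurs for only finitely many $s$. The product telescopes over good rounds. So, almost surely, for all large $s$ and all $t\ge s$,

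$$\|x_t\|\le L\|x_s\|\exp\Big(-\delta\sum_{k=s}^{t-1}\beta_k\Big)\quad\text{if every round in }[s,t)\text{ is good.} \tag{8}$$

Fix an outcome for which this statement and the hypotheses hold. If only finitely many rounds are bad, then (8) and $\sum_t\beta_t=\infty$ give $x_t\to0$.

Suppose instead that infinitely many rounds are bad. By (4), a bad round $r$ satisfies

$$\delta\|x_r\|\le\|C_r-C^*\|\,\|x_r\|+\|C_ry^*+d_r\|.$$

Since $C_r\to C^*$ and $C_ry^*+d_r\to0$, it follows that $x_r\to0$ along the bad rounds. By (4), $u_r\to0$ and $x_{r+1}\to0$ along them too. Let $r(t)$ be the last bad round strictly before $t$. Then $r(t)\to\infty$, and for large $t$, (8) with $s=r(t)+1$ gives

$$\|x_t\|\le L\|x_{r(t)+1}\|\to0.$$

So $x_t\to0$ almost surely. The events in (7) therefore increase with $T$ to an event of probability 1, which proves (7). ∎

It remains to recall from [13] how this applies to iLSTD($\lambda$). Let $\mathbf A_t$ and $\mathbf b_t$ be the matrix and vector that LSTD($\lambda$) accumulates over $t$ transitions. On round $t$, the algorithm draws a coordinate vector $e_k$ uniformly and independently of the history, and sets

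$$\theta_{t+1}=\theta_t+\alpha_te_ke_k^\top(\mathbf b_t-\mathbf A_t\theta_t).$$

This is (2) with:

1. $y_t=\theta_t$ and $\beta_t=t\alpha_t/n$,
2. $C_t=-\mathbf A_t/t$ and $d_t=\mathbf b_t/t$,
3. $R_t=ne_ke_k^\top$.

**Theorem 3** *(compare Theorem 4 of [13]) Suppose that $\mathbf A_t/t$ and $\mathbf b_t/t$ converge almost surely to deterministic limits $\mathbf A$ and $\mathbf b$, with $-\mathbf A$ negative definite. Let $\alpha_t\ge0$ be deterministic, with $\sum_tt\alpha_t=\infty$ and $t\alpha_t\ln t$ bounded. Then $\theta_t\to\mathbf A^{-1}\mathbf b$ almost surely.*

**Proof:** Uniform selection gives $\mathbf E[R_t|F_t]=I$ and $\|R_t\|=n$. Apply Theorem 2 with $C^*=-\mathbf A$ and $d^*=\mathbf b$. ∎

The step sizes $\alpha_t\asymp t^{-(1+\mu)}$, $0<\mu\le1$, used in [13] qualify. The hypothesis on $\mathbf A_t$ and $\mathbf b_t$ is known to hold for $\lambda\in[0,1]$ when the policy induces a finite, irreducible, aperiodic chain, rewards are a function of the transition, the discount factor is below one, and the features are linearly independent [9, 11]. In that setting $\mathbf A^{-1}\mathbf b$ is also the limit of TD($\lambda$) [11]. These facts play no part in Theorems 1 and 2.

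## Appendix

The following examples show the limits of the step-size hypotheses. Neither is used above.

**Proposition 4** *For any deterministic $\beta_t\ge0$ with $\beta_t\ln t\to\infty$, there is a process (2) with $n=1$ that satisfies items 1–5 of Assumption 1 and is almost surely unbounded.*

**Proof:** Let $y_1=0$ and $C_t=-1$, and let the $R_t$ be independent and uniform on $\{-1,3\}$. Divide the rounds into consecutive intervals $J_1,J_2,\dots$ of lengths $\ell_m=\lceil\log_2(m+1)\rceil$. Since $1\le\ell_m\le m$, we have $J_m\subseteq[m,m^2]$. So, for $m\ge2$,

$$\sigma_m:=\sum_{t\in J_m}\beta_t\ge\frac{\ell_m}{2\ln m}\,\inf_{t\ge m}\beta_t\ln t\to\infty.$$

In particular, item 5 holds. Throughout $J_m$, let $d_t$ equal $a_m=\pm(1+\sigma_m)^{-1/2}$, with the sign chosen so that $a_my_t\le0$ on the first round of $J_m$. Then $d_t$ is $F_t$-measurable and tends to zero.

For $t\in J_m$ we have $y_{t+1}-a_m=(1-\beta_tR_t)(y_t-a_m)$. If $R_t=-1$ throughout $J_m$, then after this interval the distance from the iterate to $a_m$ is at least

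$$|a_m|\prod_{t\in J_m}(1+\beta_t)\ge\sqrt{1+\sigma_m}.$$

The events that $R_t=-1$ throughout $J_m$ are independent and have probabilities $2^{-\ell_m}\ge1/(2m+2)$. By the second Borel–Cantelli lemma, almost surely infinitely many of them occur. ∎

**Remark.** Theorem 2 fails if negative steps are allowed. Take $n=1$, $R_t=1$, $C_t=-1$, $\beta_t=t^{-1/2}$ and $d_t=0$, except on rounds $t=2^j$ with $j\ge1$. On those rounds take $\beta_t=-j$ and $d_t=\pm1/j$, with $d_ty_t\le0$. Items 1–6 hold with $y^*=0$, yet $|y_{t+1}|=|(1+j)y_t-jd_t|\ge1$ on every such round.
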